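# The Number of Measurements for Orthogonal Multi Matching Pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Orthogonal Multi Matching Pursuit, OMMP($s$), selects $s$ columns at each iteration. We ask what this costs in measurements when all $K$-sparse vectors of $\mathbb R^N$ are to be recovered. The restricted isometry property (RIP) of order $sK$ charges a logarithm for each selected column. We prove that for a Gaussian matrix each column costs one measurement: $sK+C\sqrt{K(K+s)}\ln N$ measurements and $K$ iterations suffice for every $s\ge2$. If $s\ge CK\ln^2N$, the least sufficient number of measurements is exactly $sK$. We also prove lower bounds. In particular, for fixed $K$ and $N\ge(2sK)^C$ the right order is $s+s^{\gamma}\ln N$, where $\gamma=(2^{K-1}-1)/(2^K-1)$. An example shows that the order $sK$ in the RIP condition cannot be lowered to $O(K)$, contrary to some statements in the literature.

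## 1 Introduction

Liu and Temlyakov [7] proposed to save orthogonal projections in the Orthogonal Greedy Algorithm by taking $s$ elements of the dictionary at a time. In compressed sensing their algorithm is called Orthogonal Multi Matching Pursuit, or generalized OMP [10]. It may select up to $sK$ columns to recover a $K$-sparse signal, and most of these may be wrong. Accordingly, the recovery theorem of [7] assumes RIP of order $sK$.

In this paper we ask how many measurements the wrong columns really cost. For Gaussian matrices we give upper and lower bounds that agree in order for almost the whole range of $s$ and $K$, provided $N$ is polynomially large. For large $s$ they agree exactly. The upper bound holds for all sparse vectors simultaneously, even when the selected columns fill the whole data space, where RIP of order $sK$ is out of the question.

The results are stated and compared with earlier work in Section 2. Section 3 gives an exact description of the residuals. The upper and lower bounds are derived from it in Sections 4 and 5. Section 6 contains the example concerning RIP.

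## 2 Orthogonal Multi Matching Pursuit

Let $\Phi=[\varphi_1\dots\varphi_N]$ be a real $m\times N$ matrix, and let $y=\Phi x$. We write $T$ for the support of $x$ and call $x$ *$K$-sparse* if $|T|\le K$. Indices outside $T$ are called *wrong*. By $P_\Lambda$ we denote the orthogonal projection onto $\operatorname{span}\{\varphi_i:i\in\Lambda\}$, and by $v(i)$ the $i$th coordinate of $v$. The RIP constant $\delta_n$ is the least $\delta$ such that $\big|\|\Phi v\|^2-\|v\|^2\big|\le\delta\|v\|^2$ for all $n$-sparse $v$.

**OMMP($s$).** Put $\Lambda^0:=\emptyset$ and $r^0:=y$. While $r^\ell\ne0$:

(1) Choose a set $J_\ell$ of $s$ indices $i\notin\Lambda^\ell$ with the largest $|\langle r^\ell,\varphi_i\rangle|$.

(2) Put $\Lambda^{\ell+1}:=\Lambda^\ell\cup J_\ell$ and $r^{\ell+1}:=y-P_{\Lambda^{\ell+1}}y$.

We say that $x$ is *recovered in $k$ iterations* if, however ties are broken, the algorithm stops at some $\ell\le k$ and $x$ is the only solution of $\Phi v=y$ supported on $\Lambda^\ell$. The starting point is Theorem 6.1 of [7].

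**Theorem 2.1** ([7]). *If $s\le K$ and $\delta_{sK}<\sqrt s/((2+\sqrt2)\sqrt K)$, then OMMP($s$) recovers every $K$-sparse vector in $K$ iterations.*

The condition $\delta_{sK+1}<(1+K/s)^{-1/2}$ was later obtained in [3], [11]. Following Zhang's analysis of OMP [13], Xu [12] and Wang, Kwon, Li and Shim [9] considered RIP constants independent of $K$. According to [9, Theorem 3], the condition $\delta_{\max(9,s+1)K}\le1/8$ gives recovery in $\max(K,\lfloor 8K/s\rfloor)$ iterations. For a Gaussian matrix, these conditions call for at least $c\,sK\ln(N/(sK))$ rows.

From now on, a *Gaussian matrix* has independent $N(0,1)$ entries. A common scaling of the entries does not affect the algorithm. Define
$$\gamma_K:=\frac{2^{K-1}-1}{2^K-1},\qquad D:=K\Big(1+\frac sK\Big)^{\gamma_K}\le\sqrt{K(K+s)}.$$
Thus $\gamma_K=0,\frac13,\frac37,\frac7{15},\dots$ for $K=1,2,3,4,\dots$ Our main result is the following.

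**Theorem 2.2.** *There is an absolute constant $C_0$ with the following property. Let $s\ge2$, $N\ge2m$ and*
$$m\ge s(K-1)+\max(s,\ C_0D\ln N).$$
*Then, with probability at least $1-N^{-K}$, an $m\times N$ Gaussian matrix is such that OMMP($s$) recovers every $K$-sparse vector in $K$ iterations.*

Both terms are needed.

**Theorem 2.3.** *Let $\Phi$ be an $m\times N$ Gaussian matrix, $N\ge2m$.*

*(a) Almost surely, some $K$-sparse vector is not recovered in $K-1$ iterations. If $m<sK$, then almost surely some $K$-sparse vector is not recovered in any number of iterations.*

*(b) There are absolute constants $c,C_1>0$ with the following property. Let $N\ge(2sK)^{C_1}$, $\log_2s\le2^{\lfloor K/2\rfloor}$ and $m\le cD\ln N$. Then there is a fixed $K$-sparse vector such that, with probability at least $1-N^{-c}$, OMMP($s$) never selects its whole support. Without the restriction on $\log_2 s$, the same is true for $m\le(c/K)D\ln N$.*

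We list the consequences for the number of Gaussian measurements needed to recover all $K$-sparse vectors, with $s\ge2$.

- If $s\ge2C_0^2K\ln^2N$ and $N\ge 2sK$, this number is exactly $sK$.
- If $N\ge(2sK)^{C_1}$ and $\log_2s\le2^{\lfloor K/2\rfloor}$, it has order $sK+\sqrt{K(K+s)}\ln N$. For $s\le K$ this is $K(s+\ln N)$, so taking up to $\min(K,\ln N)$ columns at a time costs only a constant factor.
- If $K$ is fixed and $N\ge(2sK)^{C_1}$, it has order $s+s^{\gamma_K}\ln N$. For example, $2$-sparse vectors require $(\ln N)^{4/3}$ measurements, up to constants, when $s\asymp\ln N$.

When $s$ is more than doubly exponential in $K/2$, our bounds may differ by a factor depending on $K$. We do not claim sharpness of the logarithmic term for small $N$.

A bound of order $\max(sK,K\ln(N/K))$ was asserted by Xu [12, Remark 3]. It rests on Theorem 1 of [12], which states that $\delta_{9K}\le1/10$ and a linear independence condition give recovery in $\max(K,8K/s)$ iterations. Theorem 2 of [9] makes a similar statement under $\delta_{7K}\le1/8$. (We refer to the arXiv versions.) The last item above shows that the asserted bound fails for some $s>K$. The next theorem shows that the two RIP statements fail even for $s\le K$.

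**Theorem 2.4.** *Let $s,K\ge2$, $k\ge K$ and $\varepsilon>0$. There is a matrix with linearly independent unit columns satisfying*
$$\delta_n\le\frac{n-1}{s(K-1)}+\varepsilon,\qquad 1\le n\le s(K-1),$$
*and a $K$-sparse vector for which every realization of OMMP($s$) has $r^k\ne0$.*

For $s=K=100$ and small $\varepsilon$ this gives $\delta_{9K}<1/10$. The difficulty in [9], [12] is that the induction restarts from the set already selected, and the RIP order it needs grows with that set. The example does not contradict Theorem 3 of [9]. It shows that the order $sK$ in Theorem 2.1 is the right one for RIP conditions with a fixed constant, so Theorem 2.2 needs a different method.

We also note that Xu [12] conjectured that $K$ iterations suffice under RIP already for $s=2$. Theorem 2.2 gives this number of iterations for Gaussian matrices with $O(K\ln N)$ rows.

## 3 Residuals for a Gaussian matrix

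For $s=1$ and one fixed vector, recovery from $O(K\ln N)$ Gaussian measurements was proved by Tropp and Gilbert [8]. Fletcher and Rangan [5] described the correlations with wrong columns by a Brownian motion, for a run that selects only correct columns. We need a description that remains valid after wrong selections. We obtain it by successive Gaussian conditioning, in the manner of Bolthausen [2] and Bayati and Montanari [1].

Fix $x\ne0$ and $n$ with $sn<m$. Replace step (1) by any measurable rule that chooses $s$ new indices using only $r^j$, $\Phi^*r^j$ ($j\le\ell$) and auxiliary randomness independent of $\Phi$. Assume that the rule always gives $T\not\subset\Lambda^n$. Let $z_\ell$ be $x$ with the coordinates in $\Lambda^\ell$ replaced by zeros. Put
$$H_\ell:=\|r^\ell\|^{-2},\quad b_\ell:=H_\ell\Phi^*r^\ell,\quad Z_\ell:=\|z_\ell\|^{-2},\quad \xi_\ell:=Z_\ell z_\ell,\quad \sigma_\ell:=(H_\ell-H_{\ell-1})^{1/2}.$$
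Let $X_\ell:=\operatorname{span}(x,e_i:i\in\Lambda^\ell)$, and let $Q_\ell$ be the orthogonal projection onto $X_\ell^\perp$. Almost surely $\Phi$ is injective on each of the finitely many possible $X_\ell$, so $r^\ell\neq0$. We set $X_{-1}:=\{0\}$, and numbers and vectors with index $-1$ are zero.

**Lemma 3.1.** *On an enlarged probability space there are a filtration $(\mathcal F_\ell)$ and standard Gaussian vectors $g_0,\dots,g_n\in\mathbb R^N$ with the following properties. The objects $\Lambda^\ell,r^\ell,g_0,\dots,g_{\ell-1}$ are $\mathcal F_\ell$-measurable, $g_\ell$ is independent of $\mathcal F_\ell$, and*
$$b_\ell=\xi_\ell+Q_\ell w_\ell,\qquad w_\ell:=\sum_{j\le\ell}\sigma_jg_j,\tag{3.1}$$
$$\sigma_\ell^2=\|u_\ell\|^2/\chi_\ell,\qquad u_\ell:=\xi_\ell-(I-Q_\ell)b_{\ell-1}.\tag{3.2}$$
*Here $\chi_\ell$ has the $\chi^2$ distribution with $m-s\ell$ degrees of freedom.*

*Proof.* Both $b_\ell$ and $\xi_\ell$ vanish on $\Lambda^\ell$ and have inner product $1$ with $x$. Also $\xi_\ell\in X_\ell$. Hence
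$$(I-Q_\ell)b_\ell=\xi_\ell,\qquad b_\ell-b_{\ell-1}\perp X_{\ell-1},\qquad \xi_\ell-\xi_{\ell-1}\perp X_{\ell-1}.\tag{3.3}$$
It follows that $\Delta_\ell:=H_\ell r^\ell-H_{\ell-1}r^{\ell-1}$ lies in $\Phi X_\ell\ominus\Phi X_{\ell-1}$ and has norm $\sigma_\ell$. Write $\Delta_\ell=\sigma_\ell p_\ell$, where $p_\ell$ is a unit vector of that space.

At stage $\ell$ we reveal first the restriction of $\Phi$ to $Y:=X_\ell\ominus X_{\ell-1}$, and then the vector $\Phi^*p_\ell$. Let $\mathcal F_\ell$ be the information available between these two operations, including the auxiliary randomness of the rule. Each operation reveals $\Phi$ along a subspace determined by what is already known. By rotation invariance and induction, before stage $\ell$ the block of $\Phi$ from $X_{\ell-1}^\perp$ to $\{p_0,\dots,p_{\ell-1}\}^\perp$ is conditionally standard Gaussian.

In particular, so is its sub-block $G:Y\to(\Phi X_{\ell-1})^\perp$. The vector $u_\ell$ is known before stage $\ell$. By (3.3), it lies in $Y$ and $G^*\Delta_\ell=u_\ell$. Since $\Delta_\ell$ is in the range of $G$,
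$$\sigma_\ell^2=\langle(G^*G)^{-1}u_\ell,u_\ell\rangle=\|u_\ell\|^2/\chi_\ell.$$
Here $\chi_\ell$ is the squared distance from $Gv$ to $G(Y\cap v^\perp)$, where $v:=u_\ell/\|u_\ell\|$. (If $u_\ell=0$, take a unit vector $v\in Y$ determined by the past.) This is a $\chi^2$ variable with $m-\dim X_\ell+1=m-s\ell$ degrees of freedom.

Next, $p_\ell$ is $\mathcal F_\ell$-measurable and orthogonal to $p_0,\dots,p_{\ell-1}$. So, given $\mathcal F_\ell$, the vector $Q_\ell\Phi^*p_\ell$ is standard Gaussian in $X_\ell^\perp$. Add an independent standard Gaussian vector of $X_\ell$ and call the sum $g_\ell$. Then $Q_\ell b_\ell=Q_\ell b_{\ell-1}+\sigma_\ell Q_\ell g_\ell$, and (3.1) follows by induction. $\square$

We will use three immediate consequences:
$$b_\ell(i)=w_\ell(i),\qquad i\notin T\cup\Lambda^\ell,\tag{3.4}$$
$$u_{\ell+1}=\xi_{\ell+1}-\xi_\ell-(Q_\ell-Q_{\ell+1})w_\ell,\qquad \|\xi_{\ell+1}-\xi_\ell\|^2=Z_{\ell+1}-Z_\ell,\tag{3.5}$$
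$$u_{\ell+1}(i)=-b_\ell(i),\qquad i\in J_\ell.\tag{3.6}$$

We also need standard tail bounds. A $p\times k$ Gaussian matrix $A$ satisfies (see [4])
$$\mathbb P(\|A\|>\sqrt p+\sqrt k+t)\le e^{-t^2/2}.\tag{3.7}$$
This remains true if a fixed set of entries is replaced by zeros. Indeed, by Jensen's inequality the expected norm does not increase, and the norm is still a $1$-Lipschitz function of the entries. For a $\chi^2$ variable with $k\le M$ degrees of freedom, Chernoff's inequality gives
$$\mathbb P(\chi\le k/2)\le e^{-k/16},\qquad \mathbb P(\chi\ge2M)\le e^{-M/8}.\tag{3.8}$$

## 4 Upper bound

*Proof of Theorem 2.2.* Take $C_0:=320000$, and denote
$$L:=\ln N,\quad d:=m-s(K-1),\quad q:=1+s/K,\quad \lambda:=200KL,\quad\theta:=1/200.$$
The assumptions give $N\ge\max(4K,C_0)$ and
$$4\lambda/d\le(\theta/2)\,q^{-\gamma_K}.\tag{4.1}$$
Let $\Omega$ be the event that $\|\Phi\|\le N$ and any $m$ columns are linearly independent. By (3.7), $\mathbb P(\Omega^c)\le N^{-2K}$. Since $d\ge\max(s,K)$, on $\Omega$ a vector can fail to be recovered in $K$ iterations only if some realization has $T\not\subset\Lambda^K$.

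We cannot afford a union bound over the sets of wrong indices. We will instead reduce failure to $N^{O(K)}$ patterns that involve only the support, and show that each pattern nearly determines the wrong indices.

**Patterns.** Given a nonzero $K$-sparse vector $x^\circ$, arrange its nonzero entries by decreasing modulus. Round each ratio of a modulus to the preceding one up to a multiple of $N^{-8}$. Let $x$ be the vector with these ratios, the same support and signs, and largest modulus $1$.

Let $S\subset T$ be nonempty, and divide $x_S$ and $x^\circ_S$ by their largest moduli. The entries are now, up to sign, products of fewer than $K$ ratios from $(0,1]$, so they differ by at most $KN^{-8}$. Both vectors have norm at least $1$. Therefore
$$\Big\|\frac{x_S}{\|x_S\|}-\frac{x^\circ_S}{\|x^\circ_S\|}\Big\|\le K^{3/2}N^{-8}.\tag{4.2}$$

A *pattern* consists of such a rounded vector $x$, an integer $n\in[0,K]$, and a partition $T=T_0\cup\dots\cup T_K$ with $T_K\ne\emptyset$ and $|T_\ell|\le s$ for $\ell<K$. The other parts may be empty. Each entry of $x$ is described by an index, a sign, a ratio and a part. So the number of patterns is at most
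$$K(K+1)\big(2N^9(K+1)\big)^K\le N^{12K}.$$

Fix a pattern, and use the notation of Section 3 for $y=\Phi x$. Given $\Lambda^\ell$, call a set $J$ of $s$ new indices *admissible* if
$$H_\ell\le Z_\ell,\qquad J\cap T=T_\ell,\qquad \min_{i\in J}|b_\ell(i)|\ge\max_{i\notin J}|b_\ell(i)|-N^{-4}H_\ell^{1/2}.\tag{4.3}$$
Call a sequence $J_0,\dots,J_{n-1}$ *bad* if its sets are successively admissible and either $n=K$ or $H_n>Z_n$.

On $\Omega$, every failure produces a bad sequence for some pattern. Indeed, let $J_0,\dots,J_{K-1}$ be a failing run for $x^\circ$. Round $x^\circ$ to $x$, and put $T_\ell:=T\cap J_\ell$ and $T_K:=T\setminus\Lambda^K$. Let $n$ be the first $\ell<K$ with $H_\ell>Z_\ell$, or $n:=K$ if there is none. We have
$$\Phi^*r^\ell/\|z_\ell\|=\Phi^*(I-P_{\Lambda^\ell})\Phi\,(z_\ell/\|z_\ell\|).$$
By (4.2), this differs from the corresponding vector for $x^\circ$ by at most $K^{3/2}N^{-6}\le N^{-4}/2$. For $\ell<n$ we have $\|z_\ell\|\le\|r^\ell\|$, and (4.3) follows.

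It remains to prove, for each pattern, that
$$\mathbb P(\Omega\text{ holds and a bad sequence exists})\le N^{-14K}.\tag{4.4}$$
The probability of failure is then at most $2N^{-2K}\le N^{-K}$.

**A random run.** For $\ell=0,\dots,K-1$, let $B_\ell$ be the number of admissible sets, and choose $J_\ell$ uniformly among them. If $B_\ell=0$, choose the lexicographically first set of $s$ new indices with $J_\ell\cap T=T_\ell$. Lemma 3.1 applies to this rule for $\ell\le K-1$.

The spaces $X_\ell\cap\mathbb R^T$ depend only on the pattern. Hence there is a nonrandom orthonormal basis $f_1,\dots,f_N$ such that $f_i=e_i$ for $i\notin T$, and $Q_\ell-Q_{\ell+1}$ is the projection onto $\operatorname{span}\{f_i:i\in J_\ell\}$.

Let $\mathcal G$ be the event that $\chi_\ell\ge d/2$ for all $\ell<K$, and that
$$\sum_{i\in S}\langle w_{\ell_i},f_i\rangle^2\le\Big(1+\frac{|S|}K\Big)\lambda H_\ell\tag{4.5}$$
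for every set $S$ and all integers $0\le\ell_i\le\ell<K$.

The left side of (4.5) is at most $\|A\|^2H_\ell$, where $A$ is the $|S|\times K$ matrix with entries $\langle g_j,f_i\rangle\mathbf 1_{j\le\ell_i}$. For $|S|=p$ there are at most $N^{2p}$ choices of $S$ and $(\ell_i)$. Apply (3.7) with $t^2=62(p+K)L$, for which $(\sqrt p+\sqrt K+t)^2\le200(p+K)L$. Together with (3.8), this gives
$$\mathbb P(\mathcal G^c)\le N^{-30K}.\tag{4.6}$$

**Lemma 4.1.** *On $\mathcal G$, the random sequence $J_0,\dots,J_{n-1}$ is not bad.*

*Proof.* Assume that these sets are admissible, and put $\varepsilon_\ell:=\lambda H_\ell/Z_\ell$. It is enough to show that $\varepsilon_\ell\le\theta$ for $\ell\le\min(n,K-1)$, and that $n<K$.

Let $\nu_j:=\sum_{i\in J_j}\langle w_j,f_i\rangle^2$. By (3.2) and (3.5),
$$H_0\le2Z_0/d,\qquad H_{j+1}-H_j\le(4/d)(Z_{j+1}-Z_j+\nu_j).$$
Summing and using (4.1), we get
$$\varepsilon_\ell\le\frac\theta2\,q^{-\gamma_K}\Big(1+\frac1{Z_\ell}\sum_{j<\ell}\nu_j\Big).\tag{4.7}$$
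The operator $Q_\ell$ commutes with restriction to $T$. So (3.1) and (4.5) give
$$\|(b_\ell-\xi_\ell)_T\|^2\le\|(w_\ell)_T\|^2\le2\lambda H_\ell=2\varepsilon_\ell Z_\ell.\tag{4.8}$$
We consider two cases.

*Case 1: $s\ge2K$.* Let $j<n$. The set $J_j$ contains $K$ wrong indices. By (3.4) and (4.5), one of them satisfies $b_j(i)^2\le2\lambda H_j/K$. By (4.3), up to the tolerance there, this bounds $|b_j|$ on $T\setminus\Lambda^{j+1}$. With (4.8) we obtain
$$Z_jZ_{j+1}^{-1/2}=\|(\xi_j)_{T\setminus\Lambda^{j+1}}\|\le2(2\lambda H_j)^{1/2}+N^{-4}(KH_j)^{1/2}\le3(\lambda H_j)^{1/2}.$$
This and (4.5) give
$$Z_j/Z_{j+1}\le9\varepsilon_j,\qquad \nu_j\le q\,\varepsilon_jZ_j.\tag{4.9}$$

Put $\beta_\ell:=(2^{K-1}-2^\ell)/(2^K-1)$ and $\eta_\ell:=\theta q^{-\beta_\ell}$. Then
$$\beta_0=\gamma_K,\qquad \beta_{\ell+1}=2\beta_\ell+\gamma_K-1,\qquad\beta_{K-1}=0,$$
so $\eta_0\le\dots\le\eta_{K-1}=\theta$. By (4.7), $\varepsilon_0\le\eta_0$. Suppose that $\varepsilon_j\le\eta_j$ for $j\le\ell$, where $\ell<\min(n,K-1)$. Then (4.9) gives
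$$\frac1{Z_{\ell+1}}\sum_{j\le\ell}\nu_j\le q\eta_\ell\sum_{k\ge1}(9\eta_\ell)^k\le10q\eta_\ell^2.$$
By (4.7),
$$\varepsilon_{\ell+1}\le\frac\theta2\big(q^{-\gamma_K}+10\theta^2q^{-\beta_{\ell+1}}\big)\le\eta_{\ell+1}.$$
This proves the bound on $\varepsilon_\ell$. Now (4.9) shows that $Z_{j+1}>Z_j$, that is, $T_j\ne\emptyset$, for all $j<n$. Since also $T_K\ne\emptyset$ and $|T|\le K$, we get $n<K$.

*Case 2: $2\le s<2K$.* Here an iteration may miss the support altogether. As in [13], we group iterations according to the size of the part of $x$ not yet found.

Split $\{0,\dots,K\}$ into consecutive intervals $I_1,\dots,I_P$ as follows. If $\zeta_p$ is the value of $Z_j$ at the first point of $I_p$, then $I_p$ continues as long as $Z_j<2\zeta_p$. Thus $\zeta_{p+1}\ge2\zeta_p$. At the last point $j$ of an interval we have $T_j\ne\emptyset$. Call the other points *inner*. Put
$$k_p:=\sum_{j\in I_p}|T_j|\ge1,\qquad k_{P+1}:=0,\qquad\kappa_p:=k_p+k_{p+1}\le K.$$

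By (4.7), $\varepsilon_0\le\theta$. Suppose that $\ell<n$ and $\varepsilon_j\le\theta$ for all $j\le\ell$. Take an inner point $j\le\ell$ of $I_p$. Let $S$ be the union of the $T_k$ with $k>j$ and $k\in I_p\cup I_{p+1}$. Then $|S|\le\kappa_p$ and
$$\|x_S\|^2\ge\frac1{2\zeta_p}-\frac1{4\zeta_p}\ge\frac1{4Z_j}.$$
So $\|(\xi_j)_S\|\ge Z_j^{1/2}/2$, and (4.8) gives $\|(b_j)_S\|\ge0.4Z_j^{1/2}$. The set $S$ is disjoint from $J_j$. Hence (4.3) and (3.4) show that every wrong $i\in J_j$ satisfies
$$w_j(i)^2\ge\zeta_p/(9\kappa_p).$$

Let $v_p$ be the number of wrong indices selected at inner points $j\le\ell$ of $I_p$. By (4.5),
$$\frac{v_p\zeta_p}{9\kappa_p}\le\Big(1+\frac{v_p}K\Big)2\theta\zeta_p,\qquad\text{whence}\qquad v_p\le\frac{\kappa_p}{10}.\tag{4.10}$$
Thus at most $K+K/10+s\le4K$ indices are selected at all the points $j\le\ell$ of $I_p$. By (4.5), the corresponding $\nu_j$ sum to at most $10\theta\zeta_p$. Therefore $\sum_{j\le\ell}\nu_j\le20\theta Z_\ell$. If $\ell+1<K$, then (4.7) gives $\varepsilon_{\ell+1}\le\theta$, which completes the induction.

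Finally, suppose that $n=K$, and use (4.10) with $\ell=K-1$. If $\kappa_p<10$, then $v_p=0$. Otherwise $v_p\le(\kappa_p-2)/2$. In both cases
$$2v_p\le(k_p-1)+\max(k_{p+1}-1,0),$$
so $\sum_pv_p\le\sum_p(k_p-1)$. Counting the indices selected at inner points and using $s\ge2$, we have
$$2(|I_p|-1)\le k_p-1+v_p.$$
Summation over $p$ gives $K+1=\sum_p|I_p|\le\sum_pk_p=|T|$, a contradiction. $\square$

Next we show that there are few admissible sequences. Let $\mathcal E_\ell\in\mathcal F_\ell$ be the event $\sigma_\ell\ge N^{-2}H_\ell^{1/2}$. The event $\mathcal E_0$ always holds.

**Lemma 4.2.** *Let $\ell<K$. If $\ell\ge1$, $\Omega$ holds and $J_{\ell-1}$ is admissible, then $\mathcal E_\ell$ holds. Moreover, for every $\ell<K$,*
$$\mathbb E\big(B_\ell^2\mathbf 1_{\mathcal E_\ell}\mid\mathcal F_\ell\big)\le N^2.$$

*Proof.* Since $\langle b_{\ell-1},z_{\ell-1}\rangle=1$, we have
$$\|b_{\ell-1}\|_\infty^2\ge Z_{\ell-1}/K\ge H_{\ell-1}/K.$$
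By (4.3), some $i\in J_{\ell-1}$ satisfies $|\langle r^{\ell-1},\varphi_i\rangle|\ge\|r^{\ell-1}\|/(2\sqrt K)$. As $\|\varphi_i\|\le N$,
$$\sigma_\ell^2/H_\ell=1-\|r^\ell\|^2/\|r^{\ell-1}\|^2\ge(4KN^2)^{-1}\ge N^{-4}.$$

For the second claim, condition on $\mathcal F_\ell$ and assume $\mathcal E_\ell$. By (3.4), the numbers $b_\ell(i)$, $i\notin T\cup\Lambda^\ell$, are independent normal variables with variance $\sigma_\ell^2$. Only these indices are considered in the rest of the proof. The tolerance in (4.3) is $\tau:=N^{-4}H_\ell^{1/2}\le N^{-2}\sigma_\ell$.

An admissible set contains $p:=s-|T_\ell|$ such indices. If $p=0$, then $B_\ell\le1$. Otherwise let $t$ be the $p$th largest of the $|b_\ell(i)|$. An admissible set contains every $i$ with $|b_\ell(i)|>t+\tau$, and no $i$ with $|b_\ell(i)|<t-\tau$. Hence
$$B_\ell^2\le\sum_j4^{\mu_j},\qquad\mu_j:=\#\big\{i:\big||b_\ell(i)|-|b_\ell(j)|\big|\le\tau\big\}.$$
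Given $b_\ell(j)$, each $i\ne j$ is counted in $\mu_j$ independently, with probability at most $4\tau/(\sigma_\ell\sqrt{2\pi})\le2N^{-2}$. The conditional expectation of the sum is therefore at most $4N(1+6N^{-2})^N\le N^2$. $\square$

We finish with Knuth's device [6] of counting the paths in a tree by following a random one. Given $\Phi$, the random run follows a prescribed admissible sequence with probability $(B_0\cdots B_{n-1})^{-1}$, where the $B_\ell$ are evaluated along that sequence. So the number of bad sequences equals
$$\mathbb E\big(B_0\cdots B_{n-1}\mathbf 1_{\{J_0,\dots,J_{n-1}\text{ is bad}\}}\mid\Phi\big).$$
By Lemmas 4.1 and 4.2, the Cauchy–Schwarz inequality and (4.6), the probability in (4.4) is at most
$$\mathbb E\Big(\mathbf 1_{\mathcal G^c}\prod_{\ell<n}B_\ell\mathbf 1_{\mathcal E_\ell}\Big)\le\mathbb P(\mathcal G^c)^{1/2}N^{n}\le N^{-14K}.$$
Theorem 2.2 is proved. $\square$

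## 5 Lower bounds

*Proof of Theorem 2.3(a).* Almost surely,
$$\langle(I-P_\Lambda)\varphi_j,\varphi_i\pm\varphi_{i'}\rangle\ne0\tag{5.1}$$
whenever $|\Lambda|<m$, $i,i',j\notin\Lambda$ and $i\ne i'$. To see this, condition on all columns except one of $\varphi_i,\varphi_{i'}$ whose index is not $j$.

We claim that if $sk\le m$, then there is a $(k+1)$-sparse $x$ for which the first $k$ iterations have no ties and $T\not\subset\Lambda^k$. For $k=0$ take $x=e_1$.

Suppose that $x$ works for $k-1$, and take $j\in T\setminus\Lambda^{k-1}$. Small changes of $x$ do not affect iterations without ties. By (5.1), a small change of $x(j)$ removes all ties from the $k$th iteration. Then add a small multiple of some $e_{j'}$ with $j'\notin\Lambda^k$. This proves the claim.

If $m\ge sK$, take $k=K-1$. If $m<sK$, take $k=\lfloor m/s\rfloor\le K-1$. Then $x$ is not recovered in $k$ iterations, and any further iteration makes the selected columns linearly dependent. $\square$

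For part (b) we build a vector from blocks of decreasing height. Each block stays hidden while the preceding one is visible, and the last block stays hidden throughout.

**Lemma 5.1.** *Let $k_0\ge\dots\ge k_{p-1}\ge1$ be integers with sum at most $K$. Define $t>0$ by*
$$t^{2^p-1}=s^{2^{p-1}-1}\,k_{p-1}\prod_{j=1}^{p-1}k_j^{2^{p-1-j}}.$$
*If $N\ge(2sK)^{C_1}$ and $m\le M:=t(\ln N)/64$, then the conclusion of Theorem 2.3(b) holds.*

*Proof.* Note that $1\le t\le\max(s,K)$. Put $L:=\ln N$, $\rho:=s/t$, and
$$\alpha_0:=1/t,\quad\alpha_{j+1}:=\rho k_{j+1}\alpha_j^2,\qquad E_0:=1,\quad E_{j+1}:=k_{j+1}\alpha_jE_j.$$
Then $\alpha_j/E_j=\rho^j/t$. The definition of $t$ says that $k_{p-1}\alpha_{p-1}=1$. Let $n$ be the first index with $k_n\alpha_n\ge1/2$.

Take disjoint sets $S_0,\dots,S_n$ with $|S_j|=k_j$. Let $x$ equal $a_j:=(E_j/k_j)^{1/2}$ on $S_j$, and zero elsewhere. For $j<n$,
$$a_{j+1}^2=\alpha_jE_j\le a_j^2/2,\qquad E_{j+1}\le E_j/2.\tag{5.2}$$
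In particular, $\|x\|^2\le2$.

As in [8], we compare the algorithm with a modified one. At step $\ell$, *forbid* the blocks $S_j$ with $j\ge\min(\ell+1,n)$, and select the $s$ largest correlations among the other new indices. Lemma 3.1 applies to all steps with $s\ell<m$, and there are at most $M$ of these. We need three properties at each such step:

(i) $\chi_\ell\le2M$;

(ii) $|w_\ell(i)|\ge(LH_\ell)^{1/2}$ for at least $M+s$ indices $i\notin T$;

(iii) $|w_\ell(i)|\le(LH_\ell)^{1/2}/10$ for all $i\in T$.

By (3.8), property (i) fails with probability at most $MN^{-1/512}$.

For (ii), note that $w_\ell(i)/H_\ell^{1/2}=\langle G_i,v\rangle$. Here the $G_i:=(g_j(i))_j$ are independent standard Gaussian vectors of dimension at most $M$, and $v$ is a unit vector not depending on $i$. With probability at least $1-M/N$, all $\|G_i\|\le N$. Take a $(1/N)$-net of the unit sphere with at most $(3N)^M$ points. For a point $v$ of the net and large $N$, each inequality $|\langle G_i,v\rangle|\ge\sqrt L+1$ has probability at least $N^{-0.6}$. So it holds for at least $N^{0.4}/4$ wrong indices, except with probability $\exp(-N^{0.4}/16)$. For large $C_1$ we have $M+s\le N^{0.1}$, and a union bound over the net gives (ii).

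For (iii), fix $i$ and $j$. Given $\mathcal F_j$, the martingale
$$\sum_{k=j}^\ell\sigma_k\mathbf 1_{\{H_k\le4H_j\}}\,g_k(i),\qquad\ell\ge j,$$
has conditionally Gaussian increments of total variance at most $4H_j$. By the exponential maximal inequality, its modulus ever exceeds $(LH_j)^{1/2}/20$ with probability at most $2N^{-1/3200}$. Exclude this for all $i\in T$ and all $j$. Split $[0,\ell]$ into intervals, starting a new one whenever $H_k$ exceeds four times its value at the last starting point. The bounds for these intervals sum to at most $(LH_\ell)^{1/2}/10$. Thus (iii) fails with probability at most $2KMN^{-1/3200}$.

For large $C_1$ and small $c$, all three properties hold with probability at least $1-N^{-c}$. Assume them. By (ii) and (3.4), every $i\in J_\ell$ satisfies $b_\ell(i)^2\ge LH_\ell$. Then (3.2), (3.6) and (i) give
$$H_0\ge\frac1{4M},\qquad H_{\ell+1}\ge\frac{sL}{2M}H_\ell\ge\rho H_\ell.$$
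Hence $LH_\ell\ge16\alpha_\ell/E_\ell$ at the steps $\ell\le n$.

Let $i$ be forbidden at step $\ell$, and put $\ell':=\min(\ell,n)$. No index of $S_{\ell'}$ has been selected, so $\|z_\ell\|^2\ge E_{\ell'}$. Therefore
$$\xi_\ell(i)^2\le a_{\ell+1}^2/E_\ell^2=\alpha_\ell/E_\ell\quad(\ell<n),\qquad\xi_\ell(i)^2\le\frac1{k_nE_n}\le2\alpha_n/E_n\quad(\ell\ge n).$$
Since $H_\ell$ is nondecreasing, in both cases $\xi_\ell(i)^2\le LH_\ell/8$.

Further, $x(i)\le a_{\ell'}$, and by (5.2),
$$x(i)\|z_\ell\|_1\le\|z_\ell\|^2+a_{\ell'}\sum_{j>\ell'}k_ja_j\le4\|z_\ell\|^2.$$
Together with (iii), this gives
$$|(Q_\ell w_\ell)(i)|=\big|w_\ell(i)-x(i)Z_\ell\langle z_\ell,w_\ell\rangle\big|\le(LH_\ell)^{1/2}/2.$$
By (3.1), $|b_\ell(i)|\le(8^{-1/2}+1/2)(LH_\ell)^{1/2}<(LH_\ell)^{1/2}$.

So a forbidden index is never among the $s$ largest, and the modified algorithm coincides with OMMP($s$). Once $m$ columns have been selected, the residual vanishes almost surely. The block $S_n$ is thus never selected. $\square$

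*Proof of Theorem 2.3(b).* We make three choices in Lemma 5.1.

If $s\le K$ or $K=1$, take $p=1$ and $k_0=K$. Then $t=K\ge D/2$.

Now let $s>K\ge2$, so that $D\le2K(s/K)^{\gamma_K}$. Taking $p=K$ and all $k_j=1$ gives $t=s^{\gamma_K}\ge D/(2K)$. This proves the last assertion of (b).

Finally, take $p=\lfloor K/2\rfloor$ and $k_j=\lceil2^{-j-2}K\rceil$. These sum to at most $K/2+p\le K$. We have $t=s^{\gamma_p}\kappa^{1-\gamma_p}$, where
$$\kappa:=k_{p-1}^{2^{1-p}}\prod_{j=1}^{p-1}k_j^{2^{-j}}\ge K/16.$$
The inequality holds because the exponents sum to $1$, and the mean of $j$ with these weights is at most $2$. Also $\gamma_K-\gamma_p\le2^{-p}$. If $\log_2s\le2^p$, it follows that $D\le4K(s/K)^{\gamma_p}\le64t$. $\square$

## 6 The order of the Restricted Isometry Property

*Proof of Theorem 2.4.* Put $\nu:=s(K-1)$. Let $v_0,\dots,v_\nu$ be the vertices of a regular simplex in $V=\mathbb R^\nu$, with $\|v_i\|=1$ and $\langle v_i,v_j\rangle=-1/\nu$ for $i\ne j$. Adjoin orthonormal vectors $e,e_1,\dots,e_{sk}$ orthogonal to $V$. For small $\alpha,\beta>0$ take the columns
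$$\varphi_i:=v_i\cos\alpha+e\sin\alpha\quad(0\le i\le\nu),\qquad\psi_j:=e_j\cos\beta+e\sin\beta\quad(1\le j\le sk).$$
They are linearly independent unit vectors.

The Gram matrix of $n$ vertices has eigenvalues $1-(n-1)/\nu$ and, if $n\ge2$, $1+1/\nu$. So the required bound on $\delta_n$ holds for all small $\alpha,\beta$. We fix such a $\beta$ and then choose $\alpha$ small enough for the finitely many situations below.

Let $\tau:=1/(4\nu)$ and $y:=\sum_{i=0}^{K-1}\tau^i\varphi_i$. There are exactly $(s-1)(K-1)$ wrong columns among the $\varphi_i$. We claim that for $\ell\le K-2$ the set $J_\ell$ consists of $\varphi_\ell$ and $s-1$ of these wrong columns.

Assume this for the earlier steps, so that $p:=s\ell\le\nu-2$ columns have been selected. The Gram matrix of the $\varphi_i$ is $(1+\mu)I-\mu\mathbf 1\mathbf 1^T$, where
$$\mu=\nu^{-1}\cos^2\alpha-\sin^2\alpha\in[1/(2\nu),1/\nu].$$
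Taking a Schur complement, we find for each unselected $\varphi_i$
$$\langle r^\ell,\varphi_i\rangle=(1+\mu)(x(i)-\omega),\qquad\omega:=\frac{\mu}{1-(p-1)\mu}\sum_{j=\ell}^{K-1}\tau^j.$$
The fraction lies between $1/(2\nu+1)$ and $1/3$. Hence $\tau^{\ell+1}<\omega<\tau^\ell/2$.

So $|x(i)-\omega|$ is greater than $\omega$ for $i=\ell$, equal to $\omega$ for wrong $i$, and less than $\omega$ for $\ell<i<K$. Also $\langle r^\ell,\psi_j\rangle\to0$ as $\alpha\to0$, since $r^\ell$ tends to a vector of $V$. This proves the claim.

After $K-1$ iterations, all the $\varphi_i$ except $\varphi_{K-1}$ have been selected. Suppose that at a step $\ell\ge K-1$ the selected columns are these and $\psi_j$, $j\in A$. By linear independence, $r^\ell\neq0$. This residual is normal to the hyperplane that the selected columns span in $V\oplus\operatorname{span}(e,e_j:j\in A)$.

The selected columns remain independent at $\alpha=0$, where the normal is $e-\tan\beta\sum_{j\in A}e_j$. Therefore, as $\alpha\to0$,
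$$\frac{|\langle r^\ell,\varphi_{K-1}\rangle|}{\|r^\ell\|}\to0,\qquad\frac{|\langle r^\ell,\psi_j\rangle|}{\|r^\ell\|}\to\frac{\sin\beta}{(1+|A|\tan^2\beta)^{1/2}}>0\quad(j\notin A).$$
For small $\alpha$ the algorithm thus prefers every remaining $\psi_j$ to $\varphi_{K-1}$. There are $sk$ columns $\psi_j$, so $\varphi_{K-1}$ is still unselected after $k$ iterations, and $r^k\ne0$. $\square$
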